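# AGNOSTIC LEARNING OF MIXTURES OF UNIFORM DISTRIBUTIONS IN ONE PASS WITH NEARLY OPTIMAL MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the memory that a streaming algorithm needs in order to compete with the best mixture of $k$ uniform distributions. The input is a sample from an arbitrary density $F$ on $\mathbb R$, in adversarial order, and $\mathrm{OPT}$ is the $L^1$ distance from $F$ to the nearest such mixture. For every $\gamma\in[0,1]$, we obtain error $(2+\gamma)\mathrm{OPT}+\epsilon$ with one pass, $O(k/\epsilon^2)$ samples and $\tilde O(k/(\gamma+\sqrt\epsilon))$ words of memory. We prove a nearly matching lower bound that holds for any number of passes. In particular, the optimal approximation factor 2 costs $\tilde\Theta(k/\sqrt\epsilon)$ memory.

The algorithm tolerates adversarial corruption of the stream, and needs no bound on the density or on its support. When $F$ is exactly a mixture it uses $\tilde O(k)$ words, where the algorithm of Chang and Kannan uses $2\ell$ passes and $\tilde O(k^3/\epsilon^{2/\ell})$ memory.

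## 1. Introduction.

A data set that is too large for main memory has to be read sequentially from storage, in whatever order it was written. An algorithm for such data is judged by how many passes it makes and how much it must remember along the way. For statistical problems, the amount of data it requires is a third resource.

Chang and Kannan [5] studied density estimation in this setting. A *mixture of $k$ uniform distributions* is a convex combination of the uniform densities on $k$ intervals of $\mathbb R$. Given $n$ samples from such a mixture $F$ in adversarial order, their algorithm finds a function $G$ with $\int|F-G|\le\epsilon$. It makes $2\ell$ passes, uses $\tilde O(k^3/\epsilon^{2/\ell})$ memory, and requires $n=\tilde\Omega(1.25^\ell k^6/\epsilon^6)$. (Tildes hide polylogarithmic factors.) The algorithm recurses on every interval where $F$ is found not to be constant. Its memory bound therefore depends on $F$ being exactly a mixture, which real data seldom are.

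We drop this assumption. For an arbitrary density $F$, let $\mathrm{OPT}$ be the infimum of $\int|F-H|$ over all mixtures $H$ of $k$ uniform distributions. The *agnostic* problem is to find a density $G$, possibly with more than $k$ steps, such that

$$\int|F-G|\le(2+\gamma)\,\mathrm{OPT}+\epsilon. \tag{1.1}$$

For $k\ge2$, no finite sample allows a factor smaller than 2, even with unlimited memory [4]. We show that the memory needed for (1.1) is $\tilde\Theta(k/(\gamma+\sqrt\epsilon))$, and that one pass and the optimal number of samples suffice to attain it.

The algorithm has three parts. The first discovers the scales at which the data lie, which may differ by arbitrarily large factors. Randomly chosen stream elements propose grids. A sketch detects the places where a grid is too coarse, and sends the elements that land there to a further stage that samples twice as often. The second part sketches the Haar coefficients of the data on these grids. Apart from $\tilde O(k)$ coefficients, these consist of model error, which is small in $\ell_1$, and sampling noise, which is small in $\ell_2$. The third part smooths the recovered function by the taut string method. Its error bound contains a negative term $-\mathrm{OPT}^2/2$, which absorbs part of the sketching error. This is why the memory depends on $\sqrt\epsilon$ rather than on $\epsilon$.

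For the lower bound, we show that an algorithm satisfying (1.1) must reproduce small oscillations of $F$ at $\Omega(k/(\gamma+\sqrt\epsilon))$ places. A mixture can follow only $O(k)$ of these oscillations, but the sample does not reveal which ones matter.

### 1.1. Our Results.

Here $\gamma\in[0,1]$ is chosen by the user and $\delta$ is the failure probability.

1. In Sections 3 and 4, we give a one pass, polynomial time algorithm that achieves (1.1) for every density on $\mathbb R$. It uses $O((k+\log(1/\delta))/\epsilon^2)$ samples and $\tilde O(k/(\gamma+\sqrt\epsilon))$ words. If an adversary replaces an unknown fraction $\alpha$ of the samples, the error bound grows by $7\alpha$ (Theorem 3.4 and Corollary 3.5).

2. Taking $\gamma=1$ and $\mathrm{OPT}=0$ improves the main theorem of [5] in all three resources: one pass, $\tilde O(k)$ words, and $O(k/\epsilon^2)$ samples. This sample size is optimal even without a memory limit (see [4]).

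3. In Section 5, we prove that (1.1) requires $\tilde\Omega(k/(\gamma+\sqrt\epsilon))$ words, for any number of passes and even in random order (Theorem 5.1). The bound applies to every algorithm whose answer is computed from its final memory contents.

### 1.2. Related Work.

The closest work is [5] and its improvement by Guha and McGregor [14]. They reduced the memory of the multiple pass algorithm, and obtained one pass with $\tilde O(k)$ space when the stream is in random order. Both papers assume that $F$ is piecewise constant or piecewise linear. The lower bound in [5] concerns a different task, learning the first few steps of a density that has many, and so does not conflict with our algorithm.

*Histograms and quantiles.* Gilbert et al. [11, 12] recover histograms and wavelet coefficients from linear sketches, and we take from them the idea of sketching Haar coefficients. Their bounds depend on the size of a fixed discrete domain, and their error is measured against the empirical frequencies rather than an underlying density. Chen, Indyk and Wagner [7] study another error measure on discrete domains.

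A quantile summary [13, 17, 19] with rank error $\epsilon n/k$, followed by a minimum distance estimator [10], gives error $3\,\mathrm{OPT}+O(\epsilon)$ with $\tilde O(k/\epsilon)$ words. To our knowledge, this is the best one pass memory bound on $\mathbb R$, in adversarial order, that follows directly from published results.

*Agnostic density estimation.* With unlimited memory, Chan et al. [4] and Acharya et al. [1] obtain constant approximation factors in nearly linear time. Bousquet, Kane and Moran [3] attain the factor 2 for finite classes, and Hao et al. [15] approach it for piecewise polynomials. Our lower bound hides structure at a scale that the sample cannot resolve, a device used in [4, 15] to rule out factors below 2.

*Tools.* Our sketch is the CountSketch of Charikar, Chen and Farach-Colton [6], with the four-wise independent signs of [2]. The stages resemble the successive sampling of Mettu and Plaxton [18]. The taut string and its optimality conditions are classical [8, 16], and Davies and Kovac [9] applied it to densities.

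## 2. Preliminaries.

### 2.1. The Model.

Samples $Y_1,\dots,Y_n$ are drawn independently from $F$. An adversary sees them, but not the coins of the algorithm. It replaces at most $\alpha n$ of them by arbitrary reals and lists the result in any order. This list is the stream $X$. The algorithm is given $n$, $k$, $\gamma\in(0,1]$ and $\delta\in(0,1/2]$, and knows nothing about $F$ or $\alpha$. The case $\gamma=0$ of (1.1) is treated in Corollary 3.5.

A *word* holds either $O(\log(n/\delta))$ bits or a copy of one stream element. As in [5], a stored sample thus has unit cost. Only words are carried from one element to the next, so nothing can be hidden in the digits of a computed real number. Temporary calculations, and the calculation of the output after the pass, use exact arithmetic, comparisons, the floor function, and rounding to a power of two.

Let $\Delta$ be the least power of two that is at least $10n^2/\delta$, and set

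$$D=\Delta^4,\qquad L=\log_2D=O(\log(n/\delta)),\qquad s=\lceil C_0kL^6/\gamma\rceil,$$

where $C_0$ is a sufficiently large absolute constant. Except in the final memory bounds, constants hidden by $O(\cdot)$ do not depend on $C_0$.

We write $|I|$ for the length of an interval and $\varphi(U)$ for $\int_U\varphi$. A *step function* is constant on each of finitely many bounded half-open intervals $[x,y)$ and vanishes elsewhere. It may take negative values.

### 2.2. Dyadic Intervals.

A *dyadic interval* has the form $[i2^j,(i+1)2^j)$ with $i,j\in\mathbb Z$. Any two are nested or disjoint. We say that $J$ has *depth* $a$ in $W$ if $J\subseteq W$ and $|J|=2^{-a}|W|$. Let $\chi_J$ be $1$ on the left half of $J$, $-1$ on its right half, and $0$ elsewhere. For dyadic $c\subseteq W$ and $x\in c$, induction on the depth gives

$$\frac{\mathbf 1_c}{|c|}=\frac{\mathbf 1_W}{|W|}+\sum_{J:\ c\subsetneq J\subseteq W}\chi_J(x)\,\frac{\chi_J}{|J|}. \tag{2.1}$$

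**LEMMA 2.1.** *Let $\mathcal W$ be a finite family of dyadic intervals and $E$ a finite set of points. At most $(a+1)(|\mathcal W|+2|E|)$ dyadic intervals meet $E$ and have depth at most $a$ in a member of $\mathcal W$.*

*Proof.* Say that a dyadic interval *splits* if both of its halves meet $E$. Such an interval is the smallest one containing some two consecutive points of $E$, so at most $|E|$ intervals split. Let $\mathcal V$ consist of $\mathcal W$ and the halves of the intervals that split.

Given $J$ as in the statement, let $V$ be the smallest member of $\mathcal V$ containing it. Then $J$ has depth at most $a$ in $V$. By minimality, no $V'$ with $J\subsetneq V'\subseteq V$ splits, so $V\cap E\subseteq J$. Hence $J$ is determined by $V$ and its depth. □

### 2.3. Structure of the Sample.

For the analysis of the algorithm, fix a mixture $H$ of $k$ uniform distributions. It has at most $2k$ *endpoints*, and it is constant on each *step* between consecutive endpoints. A dyadic interval that contains no endpoint lies within one step or misses all steps. Put

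$$\eta=\int|F-H|,\qquad \nu=\min(F,H),\qquad \omega=\int\nu=1-\eta/2 .$$

Independently for each $i$, *label* $Y_i$ with probability $\nu(Y_i)/F(Y_i)$. An element of $X$ is *good* if it is a labelled sample that was not replaced, and *bad* otherwise. The step containing a good element $x$ is denoted $I(x)$.

Let $\mathcal J_H$ be the family of dyadic intervals $J$ that lie in a step $I$ and satisfy $|J|>|I|/D$. Every point lies in at most $L$ of them.

**FACT 2.2** (VC bound with bounded differences; see [10]). *For a class of sets of VC dimension at most $d$, where $d\geq 1$, and $n$ independent samples, with probability $1-\rho$ the number of samples in every set of the class is within $O(\sqrt{n(d+\log(1/\rho))})$ of its expectation.*

**LEMMA 2.3.** *With probability at least $1-\delta/2$, the following all hold.*

1. *Any two labelled samples in the same step $I$ are more than $|I|/\Delta$ apart.*
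2. *At most $\eta n/2+\sqrt{nL}$ samples are unlabelled.*
3. *For every $m$, every union $U$ of $m$ intervals contains at least*
$$n\nu(U)-m\sqrt{n/k}-O\big(\sqrt{n(k+\log(1/\delta))}\big)$$
*labelled samples.*
4. *The numbers $\zeta_J=\sum_{Y_i\text{ labelled}}\chi_J(Y_i)-n\int\chi_J\nu$ satisfy $\sum_{J\in\mathcal J_H}\zeta_J^2\le9L^2n$.*

*Proof.* A given pair violates item 1 with probability at most $\sum_I2H(I)^2/\Delta\le2/\Delta$, so item 1 fails with probability at most $\delta/10$. By Hoeffding's inequality, item 2 fails with probability at most $e^{-2L}$.

For item 3, the events "labelled and in $U$" form a class of VC dimension at most $2m$. Apply Fact 2.2 with $\rho=2^{-m}\delta/10$ for every $m\ge1$, and use $c\sqrt{nm}\le m\sqrt{n/k}+(c^2/4)\sqrt{nk}$.

Finally, $\zeta$ is a centered sum of $n$ independent vectors, each of norm at most $\sqrt L$ before centering. Hence $\mathbf E\|\zeta\|_2\le\sqrt{nL}$, and changing one sample and its label changes $\|\zeta\|_2$ by at most $2\sqrt L$. By the bounded differences inequality, $\|\zeta\|_2\le\sqrt{nL}+2L\sqrt n$ except with probability $e^{-2L}$. □

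We call the labelled sample *typical* if these four statements hold. The good elements then have distinct values.

### 2.4. Sketches and Summaries.

Fix a threshold $T\ge1$, and let $B$ be the least power of two that is at least $10^4sL^2$. Let $v$ be an integer vector whose coordinates are divided into *groups*, where coordinates and groups have names of $O(L)$ bits. Write $v_z$ for the restriction of $v$ to group $z$.

A *sketch* of $v$ has $2000L$ independent rows of $B$ counters. Each row maps groups to counters by a pairwise independent hash function, and gives the coordinates four-wise independent random signs. A counter holds the signed sum of all coordinates in the groups mapped to it. The sketch is linear in $v$ and occupies $O(sL^3)$ words.

A group is *loud* if its counter has absolute value at least $T$ in at least one tenth of the rows. Otherwise it is *quiet*.

**LEMMA 2.4.** *Fix $v$ and a group $z$. With probability at least $1-D^{-10}$, the following hold.*

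1. *If $\|v_z\|_2\ge2T$, then $z$ is loud.*
2. *If $\|v_z\|_2\le T/10$, and deleting some set of at most $B/100$ groups from $v$ leaves squared norm at most $BT^2/100$, then $z$ is quiet.*

*Proof.* Let $Z$ be the counter of $z$ in one row. In case 1, condition on the hash function. Then $\mathbf EZ^2\ge4T^2$ and $\mathbf EZ^4\le3(\mathbf EZ^2)^2$, so the Paley–Zygmund inequality gives $\Pr[|Z|\ge T]\ge3/16$.

In case 2, a deleted group other than $z$ shares this counter with probability at most $1/100$. The contribution of $z$ and the undeleted groups has second moment at most $2T^2/100$. Thus $\Pr[|Z|\ge T]\le3/100$.

Both bounds differ from $1/10$ by at least $0.07$. Hoeffding's inequality over the rows finishes the proof. □

We also use the deterministic quantile summary of [17, 19], in the following form.

**LEMMA 2.5.** *With $O(sL^2)$ words, one can turn a substream of at most $8sT$ elements into a step function $Q$ with $O(sL^2)$ steps, whose integral is the number of elements. If the sample is typical, every interval $A$ contains at most $Q(A)+2T+1$ good elements of the substream.*

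*Proof.* Keep a buffer of capacity $8sL$ at each level $i<L$, whose entries have weight $2^i$. New elements enter level 0. When a buffer fills, sort it, move every second entry up one level, and discard the others. This preserves the total weight and changes the weight of any interval by at most $2^i$. It happens at most $T/(2^iL)$ times at level $i$. So the final weight of any interval is within $T$ of its true count.

Define $Q$ by spreading the weight of each distinct stored value uniformly up to the next stored value. For the largest value, use an interval of length 1.

If $A$ contains no stored value, it contains at most $T$ elements. Otherwise let $y$ be the largest stored value in $A$. Then $A$ has at most $Q(A)+T$ elements below $y$, at most $T$ elements above $y$, and at most one good element equal to $y$. □

## 3. Learning in One Pass.

Our algorithm LEARN relies on a subroutine SUMMARIZE, which takes a threshold $T$ and may abort. The appropriate threshold is

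$$T^*=(\eta+\alpha)\,n/s+\sqrt{n/s}.$$

This quantity is unknown, so the subroutine must be reliable whenever it does not abort, even if $T$ is too small. We prove the following theorem in Section 4.

**THEOREM 3.1.** *Let $n\ge10^4s$ and $T\ge1$. SUMMARIZE makes one pass and uses $O(sL^4)$ words and time polynomial in $n/\delta$. It either aborts or returns a step function $\Phi$ with $O(sL^2)$ steps and $\int\Phi=n$. For every stream obtained from a typical sample, with probability at least $1-\delta/(2L)$ both of the following hold.*

1. *If it does not abort, then for all $m$, every union $U$ of $m$ disjoint intervals contains at most $\Phi(U)+7LTm+O(kL^3T)$ good elements.*
2. *If $T\ge T^*$, it does not abort.*

### 3.1. The Algorithm.

Let $\varphi$ be a step function with breakpoints $x_0<\dots<x_p$, and let $\lambda>0$. Consider step functions $g$ with values $g_1,\dots,g_p$ on the same $p$ intervals. The *taut string estimate* of $\varphi$ is the one that minimizes

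$$\int(g-\varphi)^2+\lambda\sum_{i=1}^{p-1}|g_{i+1}-g_i|.$$

It can be computed with $O(p)$ operations [8, 16]. We write $g_+=\max(g,0)$.

> **Input:** data stream $X$ of length $n$.
>
> 1. If $n\ge10^4s$, run SUMMARIZE for $T=1,2,4,\dots,2^{\lceil\log_2n\rceil}$, all in the same pass. Take the least $T$ that does not abort, and its output $\Phi$. If all runs abort, output any density.
> 2. If $n<10^4s$, store all of $X$ with unit weights, spread the weights as in Lemma 2.5 to obtain $\Phi$, and set $T=0$.
> 3. Compute the taut string estimate $g$ of $\varphi=\Phi/n$, with $\lambda=(7LT+1)/n+1/\sqrt{nk}$.
> 4. Output $G=g_+/\int g_+$.
>
> FIG. 3.1. *Algorithm LEARN*

For $t\ge0$, let $S_t=\{x:g(x)<tH(x)\}$. This set may consist of many intervals. The next lemma shows that the taut string compensates for an error of $\lambda$ on each of them.

**LEMMA 3.2.** *Suppose that $\varphi(U)\ge\nu(U)-\xi-m\lambda$ for all $m\geq 0$ and every union $U$ of $m$ disjoint intervals. Then $\int g=\int\varphi$, and $g(S_t)\ge\nu(S_t)-\xi-4k\lambda$ for all $t\ge0$.*

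*Proof.* Let $Z(x)=\int_{-\infty}^x(g-\varphi)$. At the minimum there are numbers $\sigma_i\in[-1,1]$ such that

$$2\int_{x_{i-1}}^{x_i}(g-\varphi)=\lambda(\sigma_i-\sigma_{i-1}),$$

where $\sigma_0=\sigma_p=0$, and $\sigma_i$ is the sign of $g_{i+1}-g_i$ whenever this difference is nonzero. Hence $Z(x_i)=\lambda\sigma_i/2$. It follows that $\int g=\int\varphi$ and that $|Z|\le\lambda/2$ everywhere.

Write $S_t$ as a union of $m$ maximal intervals $[a_j,b_j)$. Their $2m$ ends are distinct, and at most $2k+2$ of them are endpoints of $H$ or equal to $x_0$ or $x_p$. At any other end, $H$ is locally constant. So $g$ jumps down at such an $a_j$, giving $Z(a_j)=-\lambda/2$, and up at such a $b_j$, giving $Z(b_j)=\lambda/2$. Therefore

$$g(S_t)-\varphi(S_t)=\sum_j\big(Z(b_j)-Z(a_j)\big)\ge m\lambda-(2k+2)\lambda .$$

Adding the hypothesis for $U=S_t$ proves the lemma. □

**LEMMA 3.3.** *Let $\xi\geq 0$. Suppose that $\int g=1$ and $g(S_t)\ge\nu(S_t)-\xi$ for all $t\in[0,1]$. Then $\int|F-G|\le2\eta-\eta^2/2+6\xi$.*

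*Proof.* The case $t=0$ gives $1\le\int g_+\le1+\xi$, so $\int|g_+-G|\le\xi$.

On the set where $H>0$, define $u=\min(1,g_+/H)$. Integrals involving $u$ are taken over this set. For $0<t\le1$, the set $S_t$ consists of $\{u<t\}$, where $g\le uH$, and of points where $\nu=0$ and $g<0$. Thus

$$\int_{u<t}\nu\le\int_{u<t}uH+\xi .$$

This also holds for $t>1$, by the case $t=1$ and the fact that $\nu\le H=uH$ where $u=1$. Integrating over $0<t<2\omega$ yields

$$2\omega^2-\int u\nu\;\le\;\int(2\omega-u)_+\,\nu\;\le\;\int(2\omega-u)_+\,uH+2\xi\;\le\;\omega^2+2\xi ,$$

where the last inequality uses $(2\omega-u)u\le\omega^2$. So $\int u\nu\ge\omega^2-2\xi$.

Since $u\nu\le\min(F,g_+)$, we get $\int\min(F,G)\ge\omega^2-3\xi$. Hence

$$\int|F-G|=2-2\int\min(F,G)\le2-2\omega^2+6\xi=2\eta-\eta^2/2+6\xi.\qquad\square$$

### 3.2. Main Theorem.

**THEOREM 3.4.** *LEARN makes one pass, uses $O((k/\gamma)\log^{11}(n/\delta))$ words, and runs in time polynomial in $n/\delta$. For every density $F$ on $\mathbb R$, with probability at least $1-\delta$,*

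$$\int|F-G|\le(2+\gamma)\,\mathrm{OPT}-\frac{\mathrm{OPT}^2}2+7\alpha+O\left(\sqrt{\frac{k+\log(1/\delta)}n}\right).$$

*Proof.* There are at most $L$ runs of SUMMARIZE, so the memory is $O(sL^5)$ words.

For the error we may assume $k\le n$, since otherwise the bound is trivial. Choose $H$ with $\eta\le\mathrm{OPT}+1/n$. With probability at least $1-\delta$, the sample is typical and the conclusions of Theorem 3.1 hold for all runs. We condition on this event.

If Step 1 applies, then $1\le T^*\le n$, so the selected threshold satisfies $T\le2T^*$. If Step 2 applies, then $T=0$, and the proof of Lemma 2.5 shows that an interval $A$ contains at most $\Phi(A)+1$ good elements. In both cases, a union $U$ of $m$ disjoint intervals contains at most $\Phi(U)+(7LT+1)m+O(kL^3T)$ good elements.

At most $\alpha n$ labelled samples were replaced. By item 3 of Lemma 2.3, the hypothesis of Lemma 3.2 therefore holds with a value $\xi$ such that

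$$\xi+4k\lambda\le\alpha+C_1\frac{kL^3T}n+O\left(\sqrt{\frac{k+\log(1/\delta)}n}\right),$$

where $C_1$ does not depend on $C_0$. By the definitions of $s$ and $T^*$,

$$\frac{kL^3T}n\le\frac{2\gamma(\eta+\alpha)}{C_0}+2\sqrt{\frac kn}.$$

Take $C_0\ge12C_1$. Lemmas 3.2 and 3.3 then bound the error by

$$2\eta-\eta^2/2+\gamma(\eta+\alpha)+6\alpha+O\left(\sqrt{(k+\log(1/\delta))/n}\right).$$

The theorem follows from $\mathrm{OPT}\le\eta\le\mathrm{OPT}+1/n$. □

**COROLLARY 3.5.** *Let $\gamma\in[0,1]$, $\epsilon\in(0,1)$, and $n\ge C(k+\log(1/\delta))/\epsilon^2$ for a suitable constant $C$. With probability at least $1-\delta$, one pass and*

$$O\left(\frac{k\log^{11}(n/\delta)}{\gamma+\sqrt\epsilon}\right)$$

*words suffice for error at most $(2+\gamma)\mathrm{OPT}+7\alpha+\epsilon$.*

*Proof.* Run LEARN with $\min(1,\gamma+\sqrt\epsilon)$ in place of $\gamma$, and use $\sqrt\epsilon\,\mathrm{OPT}-\mathrm{OPT}^2/2\le\epsilon/2$. □

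## 4. Summarizing the stream: Proof of Theorem 3.1.

### 4.1. The subroutine.

Let $n_j=n/2^j$, and let $q\le L$ be the least nonnegative integer with $n_q\le8sT$. There are $q$ *stages*, numbered from 0. Each stage keeps its own set of values called *anchors*, its own set of dyadic intervals called *windows*, and its own sketch. In addition there is one *main sketch*, of a vector $w$ in which every coordinate is its own group, and one summary as in Lemma 2.5.

Every element starts at stage 0. To send an element to stage $q$ means to insert it into the summary. Let $\mathcal J$ be the family of dyadic intervals that have depth less than $3L$ in some window of some stage.

> **Input:** data stream $X$ and threshold $T$.
>
> **When $x$ reaches stage $j<q$:**
>
> 1. If no window of this stage contains $x$, go to Step 3. Otherwise let $W$ be the shortest one that does. The *zone* and the *cell* of $x$ are the dyadic intervals containing $x$ at depths $L$ and $2L$ in $W$. Add 1 to the cell's coordinate in this stage's sketch, in which cells are grouped by zone.
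> 2. If the zone is now quiet, *keep* $x$, as follows. Let $c(x)$ be the dyadic interval containing $x$ at depth $3L$ in $W$. Add 1 to a counter $N_W$, and add $\chi_J(x)$ to $w_J$ for every dyadic $J$ with $c(x)\subsetneq J\subseteq W$.
> 3. With probability $100kL/n_j$, *choose* $x$. If $x$ is chosen and its value is not yet an anchor, make it one, and do the following for each of its at most two neighbors $y$ among the anchors. Let $d$ be the least power of two with $d\ge\Delta^2|x-y|$. Add as windows the dyadic interval of length $d$ containing $x$ and the two adjacent ones of that length.
> 4. If $x$ was not kept, send it to stage $j+1$.
>
> Abort if some stage chooses more than $200kL$ elements, or if the summary receives more than $8sT$ elements.
>
> **After the pass:**
>
> 5. For each $J\in\mathcal J$, let $\hat w_J$ be the first $a$ in the list $0,\pm1,\dots,\pm n$ for which $J$ is quiet in the sketch of $w-ae_J$. Abort if there is none, or if more than $B$ of the $\hat w_J$ are nonzero.
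> 6. With $Q$ obtained from the summary, output
> $$\Phi=Q+\sum_WN_W\frac{\mathbf 1_W}{|W|}+\sum_{J\in\mathcal J}\hat w_J\frac{\chi_J}{|J|}.$$
>
> FIG. 4.1. *Algorithm SUMMARIZE*

Here $e_J$ is the unit vector of coordinate $J$. A window is stored as two stream elements and two bits. Each stage numbers its own windows in order of creation, and names a zone or cell by the number of its window and its position there. An interval $J\in\mathcal J$ is named by the earliest window, over all stages, in which it has depth less than $3L$, together with its position there. These names have $O(L)$ bits and never change.

Unless the run aborts, each stage has $O(kL)$ windows. The at most $L+1$ sketches dominate the memory, which is $O(sL^4)$ words. The bounds on time and on the number of steps are immediate. Every element is either kept once or summarized, so $\int\Phi=n$.

Now fix a typical sample and a stream. For the analysis, let the process continue past any abort. The vectors tested in a stage depend only on the stream, the earlier stages and that stage's coins in Step 3. They are therefore independent of that stage's hash functions and signs. Likewise, $w$ and $\mathcal J$ are independent of the randomness of the main sketch.

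There are at most $6nL$ windows in all, and hence at most $nL+(2n+1)\,6nLD^3\le D^5$ tests. With probability at least $1-D^{-5}$, all of them behave as in Lemma 2.4. The lemmas below are stated on this event.

### 4.2. Accuracy of the output.

In this subsection, suppose that no stage chooses more than $200kL$ elements. Call a good element $x$ that was kept *sharp* if $c(x)\subseteq I(x)$ and $|c(x)|\le|I(x)|/D$. Call it *blurred* otherwise.

**LEMMA 4.1.** *There are $O(kL^3T)$ blurred elements.*

*Proof.* Suppose $|c(x)|>|I(x)|/D$. Then the cell of $x$ is longer than $I(x)$, so it contains an endpoint of $H$. By Lemma 2.1, each stage has $O(kL^2)$ such cells. Once the count of a cell reaches $2T$, its zone is loud, so fewer than $2T$ elements are kept with that cell. Summing over stages gives $O(kL^3T)$.

Any other blurred element lies within $|I(x)|/D$ of an end of $I(x)$. By item 1 of Lemma 2.3, each step has at most two of these. □

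Let $\mathcal E$ consist of those $J\in\mathcal J$ that contain an endpoint of $H$ or the left end of a window. Lemma 2.1 gives $|\mathcal E|=O(kL^3)$. An interval $J\in\mathcal J\setminus\mathcal E$ contains no window, and so

$$\text{every window that meets }J\text{ contains }J. \tag{4.1}$$

**LEMMA 4.2.** *If the run does not abort, item 1 of Theorem 3.1 holds.*

*Proof.* Let $\mu=\sum_{x\text{ kept}}\mathbf 1_{c(x)}/|c(x)|$. By (2.1),

$$\Phi=Q+\mu+\sum_{J\in\mathcal J}(\hat w_J-w_J)\frac{\chi_J}{|J|}.$$

By item 1 of Lemma 2.4, $|\hat w_J-w_J|<2T$ for all $J$. The terms with $J\in\mathcal E$ thus have total $L^1$ norm $O(kL^3T)$.

Next, a point $y$ lies in at most $3L$ members of $\mathcal J\setminus\mathcal E$. Indeed, by (4.1) each of them lies in the shortest window containing $y$. It has depth less than $3L$ there, because it has such depth in some window containing $y$. For an interval $A$, the integral $\int_A\chi_J/|J|$ is at most $1/2$ in absolute value, and it vanishes unless $J$ contains an end of $A$. So the terms with $J\notin\mathcal E$ change $\Phi(A)$ by at most $6LT$.

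A sharp element $x\in A$ contributes 1 to $\mu(A)$ unless the closure of $c(x)$ contains an end of $A$. Each end of $A$ lies in the closure of at most two steps. By item 1 of Lemma 2.3, it affects at most one sharp element of each. So $A$ contains at most $\mu(A)+4$ sharp elements. By Lemma 2.5, it contains at most $Q(A)+2T+1$ summarized good elements.

Sum these bounds over the $m$ intervals of $U$, use $6LT+2T+5\le7LT$, and add the blurred elements. □

### 4.3. Large thresholds do not abort.

Now let $T\ge T^*$. By item 2 of Lemma 2.3 and $n\ge10^4s$,

$$T\ge100,\qquad n\le sT^2,\qquad(\eta+\alpha)n\le sT,\qquad\#\{\text{bad elements}\}\le sT. \tag{4.2}$$

**LEMMA 4.3.** *Outside an event of probability $2Le^{-3L}$, the run does not abort during the pass.*

*Proof.* We show by induction that stage $j$ receives at most $n_j$ elements. This holds for $j=0$, and for $j=q$ it is the required bound on the summary.

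Fix an input to stage $j<q$ of length at most $n_j$. By the Chernoff bound, the stage chooses more than $200kL$ elements with probability at most $e^{-3L}$.

Call a good element $x$ *settled* if the stage chose two good elements of $I(x)$ before $x$ arrived, and *unsettled* otherwise. Fewer than $4k$ unsettled elements are ever chosen, yet each is chosen with probability $100kL/n_j$ independently of the past. If more than $n_j/4$ of them arrive, then $\lceil n_j/4\rceil$ trials with at least $25kL$ expected successes produced fewer than $4k$. This also has probability at most $e^{-3L}$. Assume that neither event occurs.

CLAIM: A settled element $x$ has a zone, of length at most $|I(x)|/\Delta$.

*Proof of Claim.* Write $I=I(x)$. Two anchors in $I$ are more than $|I|/\Delta$ apart, and there are at most $n$ anchors. So two neighboring anchors in $I$ are at a distance between $|I|/(n\Delta)$ and $|I|$. They were already neighbors when the later one was inserted. The three windows added then have a common length in $[\,|I|,\,2\Delta^2|I|\,)$, and so they cover $I$. Thus the zone of $x$ exists and has length at most $2\Delta^2|I|/D\le|I|/\Delta$. This proves the claim.

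Call a zone of this stage *exceptional* if it contains an endpoint of $H$, or if over the whole pass it is the zone of more than $T/20$ bad elements. By Lemma 2.1 and (4.2), there are at most $O(kL^2)+20s\le21s$ exceptional zones. An interval meets at most two steps longer than itself. So by the claim and item 1 of Lemma 2.3, each zone is the zone of at most two settled elements.

Consider a zone $z$ that is not exceptional. If it meets a step $I$, it lies in $I$ and its cells have length at most $|I|/D$. Hence each of its cells contains at most one good element. Suppose that $z$ has so far received $a_z$ good and $b_z$ bad elements. The current vector $v$ of cell counts then satisfies

$$\|v_z\|_2^2\le2a_z+2b_z^2\le2a_z+b_zT/10 .$$

By (4.2), the sum of these quantities over all such zones is at most $3sT^2$.

If $z$ is also the zone of a settled element, then $a_z\le1$, so $\|v_z\|_2\le1+T/20\le T/10$. Apply item 2 of Lemma 2.4, deleting the exceptional zones. It shows that $z$ is quiet, so the element is kept.

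The stage therefore sends on only bad elements, unsettled elements, and at most $42s$ settled elements. Since $n_j>8sT$, their number is at most $sT+n_j/4+42s\le n_j/2$. □

**LEMMA 4.4.** *If the run does not abort during the pass, it does not abort in Step 5.*

*Proof.* On $\mathcal J\setminus\mathcal E$ we write $w=w'+w''$, with $w'$ small in $\ell_1$ and $w''$ small in $\ell_2$.

If $J\in\mathcal J_H$, let $w''_J=\zeta_J$. Otherwise let $w''_J$ be the contribution of the good elements to $w_J$. In this second case $J$ misses all steps, or lies in a step $I$ with $|J|\le|I|/D$, so it contains at most one good element. Each element contributes to at most $3L$ coordinates. With item 4 of Lemma 2.3, this gives

$$\|w''\|_2^2\le9L^2n+3Ln\le12L^2sT^2 .$$

The remainder $w'$ has three parts.

1. The contributions of bad elements. Their $\ell_1$ norm is at most $3LsT$.
2. For $J\in\mathcal J_H$, the terms $-\chi_J(Y_i)$ of labelled samples that did not contribute to $w_J$. A sharp element $x\in J$ does contribute, by (4.1) and $|c(x)|<|J|$. So these samples were replaced, summarized or blurred. By (4.2) and Lemma 4.1 there are at most $sT+8sT+sT$ of them, and the $\ell_1$ norm is at most $10LsT$.
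3. For $J\in\mathcal J_H$, the terms $n\int\chi_J\nu$. Since $H$ is constant on $J$, each has absolute value at most $n\int_J(H-\nu)$. Their $\ell_1$ norm is at most $L\eta n/2\le LsT$.

Thus $\|w'\|_1\le14LsT$. Delete $\mathcal E$ and all coordinates with $|w'_J|>T$. This removes at most $15Ls\le B/100$ coordinates, and what is left of $w$ has squared norm at most

$$2T\|w'\|_1+2\|w''\|_2^2\le52L^2sT^2\le BT^2/100 .$$

By item 2 of Lemma 2.4, the value $a=w_J$ passes the test in Step 5 for every $J$. So does $a=0$ whenever $|w_J|\le T/10$. Hence every $\hat w_J$ is defined, and at most $15Ls+5200L^2s\le B$ of them are nonzero. □

*Proof of Theorem 3.1.* Item 1 is Lemma 4.2, and item 2 follows from Lemmas 4.3 and 4.4. The failure probability is at most $D^{-5}+2Le^{-3L}\le\delta/(2L)$. □

## 5. A nearly matching lower bound for any number of passes.

We now allow any sample size $n$, any number of passes, and unlimited computation. The stream is uncorrupted and appears in the order in which it was drawn. We require only that the output be determined by the coins of the algorithm, which are not charged for, and by its final memory.

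**THEOREM 5.1.** *Let $k\ge5$, $\gamma\in[0,1]$ and $0<\epsilon\le1/100$. Suppose that an algorithm achieves (1.1) with probability at least $9/10$ for every density on $[0,1)$, and that its final memory consists of $M$ bits and $P$ stream elements. Then, for an absolute constant $c>0$,*

$$M+P\log_2(2n)\ge\frac{ck}{\gamma+\sqrt\epsilon}-2 .$$

Fix such an algorithm for the rest of this section.

### 5.1. Structure that the sample cannot see.

Partition $[0,1)$ into finitely many intervals, and give each a probability distribution on finitely many nonnegative values. Let $V_x$ be a random variable with the distribution of the interval containing $x$. Suppose that $\bar F(x)=\mathbf EV_x$ is a density. Let $H$ be a mixture of $k$ uniform distributions on $[0,1)$ that is constant on each interval of the partition.

**LEMMA 5.2.** *On samples from $\bar F$, with probability at least $9/10$ the output satisfies*

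$$\int_0^1\mathbf E|V_x-G(x)|\,dx\le(2+\gamma)\int_0^1\mathbf E|V_x-H(x)|\,dx+\epsilon, \tag{5.1}$$

*where the expectations are over $V_x$ only.*

*Proof.* Cut each interval into $N$ equal slots. In each slot, lay out the possible values of $V_x$ side by side, each on a fraction of the slot equal to its probability. Shift this pattern cyclically within the slot by an independent uniform amount. The result is a random density $F$. Each slot has the same mass as under $\bar F$, which is at most $1/N$. Moreover $\int|F-H|=\int\mathbf E|V_x-H(x)|\,dx$ for all shifts.

Draw the sample from $F$, and form $F'$ by redrawing the shifts of the slots that contain a sample. Then $\int|F-F'|\le2n/N$. Let $R$ be the right side of (5.1). By (1.1), $\int|F'-G|\le R+2n/N$ with probability at least $9/10$.

The sequence of slots hit is independent of the shifts and has the same law as under $\bar F$. These slots are distinct except with probability $n^2/N$. Given distinct slots, the positions of the samples within them are uniform, independent of each other, and independent of $F'$. So we may instead draw the sample from $\bar F$ and take $F'$ to be an independent copy of $F$. This changes the probability above by at most $n^2/N$.

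In the new experiment, condition on $G$. Then $\int_0^1|F'-G|$ is a sum of independent terms, one per slot, each varying by at most twice the mass of its slot. Its mean is the left side of (5.1), and its variance is at most $4/N$. Apply Chebyshev's inequality and let $N\to\infty$. □

### 5.2. Proof of Theorem 5.1.

Set

$$\beta=\sqrt\epsilon,\qquad a=\Big\lfloor\frac{k-2}3\Big\rfloor,\qquad m=\max\Big(a,\Big\lfloor\frac a{10(\gamma+5\beta)}\Big\rfloor\Big).$$

Then $m\ge k/(700(\gamma+\sqrt\epsilon))$. Divide $[0,1)$ into $m$ equal blocks. Let $\chi_i$ be $1$ on the left half of block $i$, $-1$ on its right half, and $0$ elsewhere. For $\theta\in\{\pm1\}^m$, define the density $F_\theta=1+\beta\sum_i\theta_i\chi_i$ on $[0,1)$.

CLAIM: Fix $\theta$ and a union $A$ of $a$ blocks. On samples from $F_\theta$, with probability at least $4/5$,

$$\int_A|F_\theta-G|\le\frac{\beta a}{10m}.$$

*Proof of Claim.* If $m=a$, then $F_\theta$ has at most $k$ steps, and (1.1) gives error at most $\beta^2\le\beta/10$.

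Otherwise let $A^c=[0,1)\setminus A$. Choose a point that divides $A^c$ into two parts of equal measure, and let $u$ be $1$ to its left and $-1$ to its right. Define $H_+$ and $H_-$ to equal $F_\theta$ on $A$ and $1\pm\beta u$ on $A^c$. Both are densities with at most $3a+2\le k$ steps.

For each sign we define a variable $V^\pm_x$ with mean $F_\theta(x)$. If $H_\pm(x)=F_\theta(x)$, it is this constant. If not, then $H_\pm(x)=1+\beta\tau$ and $F_\theta(x)=1-\beta\tau$ for some $\tau\in\{\pm1\}$. In that case let $V_x^\pm$ equal $H_\pm(x)-\tau$ with probability $2\beta$, and $H_\pm(x)$ otherwise. This variable is nonnegative, has the required mean, and satisfies

$$\mathbf E|V_x^\pm-H_\pm(x)|=2\beta,\qquad\mathbf E|V_x^\pm-F_\theta(x)|=4\beta(1-2\beta).$$

With probability at least $4/5$, inequality (5.1) holds for both signs. We add the two inequalities. For $x\in A$, both variables equal $F_\theta(x)$. For $x\in A^c$, exactly one of them does, so by the triangle inequality the two integrands on the left sum to at least $4\beta(1-2\beta)$. Therefore

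$$2\int_A|F_\theta-G|+4\beta(1-2\beta)|A^c|\le(2+\gamma)\,2\beta|A^c|+2\beta^2 .$$

It follows that $\int_A|F_\theta-G|\le\beta(\gamma+5\beta)\le\beta a/(10m)$. This proves the claim.

Let $\hat\theta_i$ be the sign of $\int G\chi_i$, taken to be $1$ if the integral is zero. Since $\int F_\theta\chi_i=\theta_i\beta/m$, a block with $\hat\theta_i\ne\theta_i$ contributes at least $\beta/m$ to $\int|F_\theta-G|$. By the claim, the expected fraction of wrong signs among the blocks of $A$ is at most $0.8\cdot0.1+0.2=0.28$.

The law of $G$ does not depend on $A$, so averaging over $A$ gives the same bound among all $m$ blocks. By Markov's inequality, with probability at least $0.3$ there are at most $0.4m$ wrong signs.

Now let $\theta$ be uniformly random. Fix a string of $M$ bits and a list of $P$ stream positions. Consider the vector $\hat\theta$ that would be computed from these bits, the samples at these positions, and the coins. If those samples were uniform on $[0,1)$ and independent of $\theta$, Hoeffding's inequality would bound the probability of at most $0.4m$ wrong signs by $e^{-m/50}$. Since $F_\theta\le2$, the true probability is at most $2^Pe^{-m/50}$.

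A union bound over strings and lists gives

$$0.3\le2^M(2n)^Pe^{-m/50}.$$

Hence $M+P\log_2(2n)\ge m/35-2$, which proves the theorem. □

## 6. Conclusions and further research.

Competing with mixtures of $k$ uniform distributions, within a factor $2+\gamma$ and an additive error $\epsilon$, takes $\tilde\Theta(k/(\gamma+\sqrt\epsilon))$ memory. One pass over an adversarially ordered sample of optimal size attains this bound. Further passes, or a random order, can save at most logarithmic factors.

We have not tried to optimize the logarithmic factors or the polynomial running time, and both are large. Our lower bound does not cover algorithms that write their answer in pieces to a write-only tape. It would also be interesting to find the corresponding tradeoff when the output must itself be a mixture of $k$ uniform distributions, and to extend the result to the linear and two dimensional mixtures of [5].
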